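# Causal Orientation Learning in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal orientation learning (COL) asks for all edge directions that follow from a skeleton, its v-structures and some known arrows. Structure search and experiment design solve long sequences of nearly identical COL problems, and existing methods need at least linear time for each one in the worst case. We show that logarithmic time suffices on sparse graphs. For an extendable partially directed graph with $n$ nodes and maximum degree $\Delta$, we maintain the closure under Meek rules, and the number of edges it orients, in deterministic worst-case time $\Delta^{O(1)}\log n$ per insertion, deletion or reorientation of an edge. If only the in-degree is bounded, greedy equivalence search moves, intervention results and changes of background knowledge still take $O(\log n)$ time. The dependence on $n$ is unconditionally optimal. The proofs rest on a closed form for the closure of a chordal graph and a local reduction of every COL problem to the chordal case. These also show that Meek closure and the existence of a consistent extension are NL-complete, so both can be computed in polylogarithmic parallel time.

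## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC), which is described by a skeleton and a set of v-structures (Verma and Pearl, 1990). Experiments and experts supply further arrows. Each arrow can force others, and the four rules of Meek (1995) find all of them.

Safaeian, Salehkaleybar and Tabandeh (2022) named this inference causal orientation learning. They observed that applications call it many times on similar inputs, and asked how the work can be shared. On a chordal graph without v-structures, they showed that rules 1 and 4 act on each known arrow separately, so the consequences of every single arrow can be tabulated in advance. Their table can have quadratic size, combining its entries can take linear time or more, and it belongs to one fixed skeleton. In the presence of v-structures, their algorithm still alternates between rules until nothing changes.

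We first review the work on a single COL problem. Dor and Tarsi (1992) find a DAG consistent with a partially directed graph by removing sinks one at a time. Chickering (1995) computes the essential graph of a given DAG. Wienöbst, Bannach and Liśkiewicz (2021) compute an extension and the Meek closure in time $O(n^3)$.

Multiple COL problems arise in experiment design and in structure search. The minimax criterion of Hauser and Bühlmann (2014) needs the number of edges oriented by each possible result of an intervention. AhmadiTeshnizi et al. (2020) share work between similar results, and Wienöbst et al. (2023) process each result in linear time. Greedy equivalence search (GES; Chickering, 2002) reorients its graph after every move, which can be done in linear time (Schauer and Wienöbst, 2024). We know of no sublinear worst-case bound in either setting.

There are two obstacles to such a bound. One change can alter the status of almost every edge, so the answer must be stored implicitly. Moreover, orientations propagate like directed reachability, and dynamic reachability is believed to need polynomial time even in DAGs of bounded degree. We show that the propagation always takes place along a forest, however complicated the skeleton is, and that a small change of the input changes little of this forest.

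Our contributions are as follows.

- We maintain the Meek closure of an extendable graph, and its number of arrows, under arbitrary edits in time $\Delta^{O(1)}\log n$ per edit (Theorem 8). This is the main result.
- For DAGs of bounded in-degree, with no bound on the degree, we handle GES moves, intervention results and background knowledge in time $O(\log n)$ (Theorem 9).
- We prove a matching $\Omega(\log n)$ lower bound. Under a standard conjecture, a polynomial dependence on $\Delta$ and the assumption of extendability are also necessary (Theorem 10).
- We give a closed form for the table of Safaeian et al. and carry their decomposition over to all extendable graphs (Theorems 2 and 5, Proposition 3). As a consequence, COL can be parallelized (Corollary 7).

Several of our tools are known. Induced paths are a standard way to read off ancestral relations (Perković et al., 2017; Fang and He, 2020). Summarizing paths at the boundaries of a balanced tree decomposition is also standard (Chaudhuri and Zaroliagis, 2000; Alstrup et al., 2005), and Ibarra (2008) studied dynamic clique trees. The proof of Theorem 9 uses the characteristic imset of Hemmecke et al. (2012). It also passes from a node to its last parent, as do Chickering (1995) and Choo and Shiragur (2023).

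Section 2 fixes terminology. Section 3 treats one COL problem and Section 4 treats sequences of them. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Background and Terminology

A partially directed graph $P$ has *arrows* $u\to v$ and *lines* $u-v$, with at most one edge between two nodes. We write $N(v)$ for the set of nodes adjacent to $v$, and $N[v]=N(v)\cup\{v\}$. In a DAG, $\mathrm{pa}(v)$ is the parent set of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A *v-structure* is a triple $a\to b\leftarrow c$ with $a$ and $c$ nonadjacent.

An *extension* of $P$ is a DAG that has the skeleton and v-structures of $P$ and contains its arrows. If one exists, $P$ is *extendable*. Its *closure* is then the set of arrows common to all extensions, which is exactly what Meek rules produce (Meek, 1995). Solving a COL problem means determining the closure.

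A *perfect orientation* of an undirected graph is an acyclic orientation without v-structures. A *junction tree* of a graph is a tree of cliques, called *bags*, such that every node and edge lies in a bag and the bags containing any given node form a subtree.

We use three known results.

**Covered edges** (Chickering, 1995). An arrow $x\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{fa}(x)$. Reversing a covered arrow gives a Markov equivalent DAG. Any two equivalent DAGs are connected by covered reversals of exactly the edges on which they differ.

**Chordal graphs** (see Blair and Peyton, 1993). A graph has a perfect orientation if and only if it is chordal. In that case any one node can be made a source, and any one edge can be given either direction. A chordal graph on $r$ nodes has at most $r$ maximal cliques, and they can be listed in polynomial time. If intersecting maximal cliques are joined with weight equal to the size of their intersection, every maximum-weight spanning forest consists of junction trees of the components.

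**Top trees** (Alstrup et al., 2005). Each tree of a dynamic forest with $r$ vertices can be kept as a binary hierarchy of *clusters*. A cluster is a subtree with at most two *boundary* vertices, which include all vertices where it meets the rest of the tree. It is either one edge or the union of two clusters sharing one vertex. Linking two trees, cutting an edge, or making a chosen vertex a boundary vertex of the root cluster rebuilds $O(\log r)$ clusters and takes $O(\log r)$ additional time in the worst case. Testing connectivity and finding the first edge of a path take $O(\log r)$ time.

Running times refer to a word RAM with words of $\Theta(\log n)$ bits. We assume $\Delta\ge2$.

## 3. Causal Edge Orientation

### 3.1 Chordal graphs

Let $H$ be a chordal graph and $K$ a set of arrows on its edges. We call $K$ *consistent* if some perfect orientation contains it. It *forces* the arrows that lie in every such orientation.

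**Definition 1 (Forward set).** For adjacent nodes $a,b$, let $F(a,b)$ be the component containing $b$ in the graph obtained from $H$ by deleting $N[a]\setminus\{b\}$. We write $a\leadsto z$ if $z\in F(a,b)$ for some $a\to b$ in $K$.

Equivalently, $F(a,b)$ is the set of last nodes of induced paths that start with $a,b$. If a perfect orientation contains $a\to b$, all these paths are directed, so every node of $F(a,b)$ is a proper descendant of $a$.

**Theorem 2 (Closure of a chordal graph).** *The set $K$ is consistent if and only if the relation $\leadsto$ has no cycle. In that case, $K$ forces an arrow $c\to d$ if and only if one of the following holds:*

1. *Some $a\to b$ in $K$ has $d\in F(a,b)$ and $a\in F(d,c)$.*
2. *The arrows of $K$ contain a directed path from $c$ to $d$ inside $N[c]\cap N[d]$.*

The second condition is local, so only the first acts at a distance. That condition is generated by one rule, which combines Meek rules 1 and 4 as in Safaeian et al. (2022):

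> **(R)** Let $a,z$ be distinct and nonadjacent, and let $b,i$ be common neighbors of them, possibly equal. From $a\to b$, infer $i\to z$.

Following their notation, let $DP[a\to b]$ be the set of arrows obtained from $a\to b$ by zero or more uses of (R).

**Proposition 3 (Closed form of the table).**
$$DP[a\to b]=\{c\to d:\ d\in F(a,b),\ a\in F(d,c)\}.$$

### 3.2 Arbitrary graphs

An essential graph splits into chordal chain components, but one edit can change these components everywhere. We need a chordal graph that is determined locally. We obtain it by removing only certain arrows near the v-structures.

**Definition 4 (Cut arrows and seeds).** An arrow $w\to y$ is *cut* if there is a walk $x_0,x_1,\dots,x_t=y$ in the skeleton of $P$, with $t\ge1$, such that

- $w\to x_1\leftarrow x_0$ is a v-structure of $P$;
- $x_1,\dots,x_t\in N(w)$;
- for $0<j<t$, the nodes $x_{j-1},x_{j+1}$ are distinct and nonadjacent, and $x_{j-1},x_j,x_{j+1}$ is not a v-structure of $P$.

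Let $X$ be the set of cut arrows, and let $H$ be the skeleton of $P$ without the edges of $X$. The set $K$ of *seeds* consists of the arrows of $P$ that lie on $H$, together with the following arrows. Whenever $xy$ is an edge of $H$, $w\to x$ is cut and $w\to y$ is not, we include $y\to x$ if $w$ is adjacent to $y$ in $P$, and $x\to y$ otherwise.

Whether an edge is cut or carries a seed depends only on the part of $P$ within constant distance of it.

**Theorem 5 (Local reduction).** *If $P$ is extendable, then $H$ is chordal. The extensions of $P$ are exactly the graphs $X\cup D_H$, where $D_H$ is a perfect orientation of $H$ containing $K$.*

**Example 6.** Let $P$ consist of the v-structure $a\to x\leftarrow c$ and the lines $a-y$, $x-y$, $y-z$, $z-u$. The cut arrows are $a\to x$, $c\to x$ and $a\to y$, the last because of the walk $c,x,y$. The edges of $H$ form the path $x,y,z,u$. The seeds are $x\to y$ and $y\to z$, and (R) gives $z\to u$.

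Together, Theorems 2 and 5 replace the iteration of Meek rules by a constant number of rounds of reachability computations.

**Corollary 7 (Parallel complexity).** *Deciding whether a graph is extendable, and deciding whether an arrow is in its closure, are NL-complete. An extension and the closure can be computed in $\mathrm{NC}^2$, with no assumption on degrees.*

## 4. Solving Multiple COL Problems

### 4.1 Arbitrary edits

An *edit* sets a pair $u,v$ to any of the four states: nonadjacent, $u-v$, $u\to v$ or $v\to u$. It may therefore create or destroy v-structures. Edits arrive in batches. The graph must be extendable at the end of each batch, but no extension is supplied.

**Theorem 8 (Fully dynamic orientation).** *For extendable graphs with $n$ nodes and maximum degree at most $\Delta$, there is a deterministic data structure, built in time $n\Delta^{O(1)}\log n$, with the following worst-case bounds:*

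1. *A batch of $b$ edits takes time $b\Delta^{O(1)}\log n$.*
2. *Testing whether an arrow is in the current closure takes time $\Delta^{O(1)}\log n$.*
3. *Reporting the number of arrows in the closure takes constant time.*

The skeleton may have arbitrarily large treewidth, because we need a tree decomposition only of $H$. Rule (R) becomes reachability along the junction trees of $H$, which top trees can summarize. Proposition 3 shows that a part of a junction tree has only polynomially many classes of edges that respond differently to the outside. This lets us count oriented edges without visiting them.

The theorem speeds up two tasks studied by Safaeian et al. (2022). For bounded degree, any hypothetical result of $b$ single-node interventions can be entered, scored and withdrawn in time $O(b\log n)$. The exact minimax scores of all nodes therefore take $O(n\log n)$ time in total, whereas the table alone can have size $\Theta(n^2)$. Likewise, $b$ arrows proposed by an expert can be checked in time $O(b\log n)$: we insert them one at a time, and reject as soon as the reverse of the next one is in the closure.

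### 4.2 Graphs with hubs

Causal networks often have few parents per node, while some nodes have many children. Consider an MEC whose DAGs have in-degree at most $k$, together with a set of known arrows.

A *move* $(y,Q,Q')$ takes a DAG of the class with $\mathrm{pa}(y)=Q$, changes this parent set to $Q'$, and passes to the class of the result. We require that such a DAG exists, that the result is acyclic, and that $|Q'|\le k$. The new class does not depend on the chosen DAG (Appendix G). The insertions and deletions of GES are moves.

**Theorem 9 (Bounded in-degree).** *Suppose that after each operation some DAG of the current class contains all known arrows. The arrows common to all such DAGs can be maintained deterministically, after $2^{O(k)}n\log n$ preprocessing, with the following worst-case bounds:*

1. *A move takes time $2^{O(k)}\log n$.*
2. *Adding or removing a known arrow, or querying an edge, takes time $(k+1)^{O(1)}\log n$.*

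*The number of these arrows can also be maintained, at a cost of $2^{O(k^2)}\log n$ per operation.*

The result $\mathrm{pa}(y)=Q$ of an intervention takes two operations, however many neighbors $y$ has. Using a spare isolated node $f$, make the move $(y,Q,Q\cup\{f\})$ and declare $f\to y$ known. This raises the in-degree bound by at most one.

## 5. Lower Bounds

We use the following consequence of the online matrix-vector (OMv) conjecture (Henzinger et al., 2015). Even after polynomial preprocessing of a Boolean $r\times r$ matrix $A$, one cannot answer $r$ online queries $u^{\top}Av$ in total time $O(r^{3-\varepsilon})$ for any $\varepsilon>0$.

**Theorem 10.** *Consider data structures that support edits and edge queries.*

1. *In the cell-probe model with cells of $O(\log n)$ bits, they need $\Omega(\log n)$ time per operation, even for forests of maximum degree three.*
2. *Under OMv, they cannot have polynomial preprocessing and time $\Delta^{1-\varepsilon}(\log n)^{O(1)}$ per operation.*
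3. *Under OMv, if they must also detect edits that destroy extendability, they cannot have polynomial preprocessing and time $O(n^{1/2-\varepsilon})$ per operation, even for $\Delta=3$.*

Thus dynamic COL has complexity $\Theta(\log n)$ for every fixed $\Delta\ge3$. Part 3 shows that checking a new edge for acyclicity is harder than finding all of its consequences. In particular, our results accelerate the reorientation step of GES, but not the path test that validates an insertion.

## 6. Conclusion

We determined the cost of solving a sequence of similar COL problems on graphs of bounded degree: it is logarithmic per change, for arbitrary changes that preserve extendability. For the operations used in structure search and experiment design, a bound on the in-degree is enough.

The results are theoretical. We have not optimized the exponent of $\Delta$, and we report no implementation. It remains open whether arbitrary edits can be handled in time polynomial in the in-degree and $\log n$.

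## Appendices

### Proof Sketch

Appendices A and B treat chordal graphs, and Appendix C reduces the general case to them. Corollary 7 follows in Appendix D. Appendix E turns rule (R) into a dynamic reachability problem on junction trees. Appendices F and G maintain suitable junction trees in the two update models. Appendix H is independent of the others.

We use one elementary property of chordal graphs:

> $(*)$ A node outside an induced path that is adjacent to both ends is adjacent to the whole path.

Otherwise, two successive neighbors of that node along the path would close a chordless cycle of length at least four. Note also that $b$ is the only member of $N[a]$ in $F(a,b)$.

### A. Proof of Theorem 2

Forward sets have three properties.

**(i)** $F(a,b)\cap F(b,a)=\emptyset$. A common node would have a parent in every perfect orientation, whichever direction $ab$ has. But every node can be a source.

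**(ii)** If $a,b,c$ is an induced path, then $F(b,c)\subseteq F(a,b)$. Take an induced path $b,c,\dots,z$. By $(*)$, the only neighbor of $a$ on it is $b$, so $a,b,c,\dots,z$ is induced.

**(iii)** If $a,b,c$ is a triangle, then $F(b,a)\subseteq F(b,c)\cup F(c,a)$. Take an induced path $b,a,\dots,z$. If $c$ is adjacent to a node after $a$, then $z$ is connected to $c$ through nodes outside $N[b]$, so $z\in F(b,c)$. Otherwise $c,a,\dots,z$ is induced.

**Consistency.** If $K$ is consistent, then $\leadsto$ is contained in the ancestor relation of a DAG and has no cycle.

Conversely, take a linear order of the nodes that extends $\leadsto$. Let $m(a,b)$ be the least node of $F(a,b)$, and orient
$$a\to b\quad\text{if and only if}\quad m(b,a)<m(a,b).\tag{1}$$
By (i), each edge receives exactly one direction. For $a\to b$ in $K$ we have $m(b,a)\le a<m(a,b)$, so the orientation contains $K$.

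A v-structure $a\to b\leftarrow c$ would give, by (ii),
$$m(b,a)<m(a,b)\le m(b,c)<m(c,b)\le m(b,a).$$
Suppose there is a directed triangle $a\to b\to c\to a$. Label it so that $m(b,a)$ is the least of $m(b,a),m(c,b),m(a,c)$. Then (iii) gives
$$m(b,a)\ge\min\{m(b,c),m(c,a)\}>\min\{m(c,b),m(a,c)\}\ge m(b,a).$$
Both are contradictions. A shortest directed cycle in a chordal graph is a triangle, so (1) is a perfect orientation.

**The conditions are sufficient.** Under either condition, $d\to c$ would lie on a directed cycle in any perfect orientation containing $K$.

**The conditions are necessary.** Let $K$ be consistent and force $c\to d$. Then $K\cup\{d\to c\}$ is inconsistent, so its relation has a cycle through a step contributed by $d\to c$. Hence the relation of $K$ contains a sequence
$$a_1\leadsto a_2\leadsto\dots\leadsto a_r\leadsto a_{r+1}=d,\qquad a_1\in F(d,c).$$
Take a shortest one, so that $a_j\notin F(d,c)$ for $j\ge2$. Choose $a_j\to b_j$ in $K$ with $a_{j+1}\in F(a_j,b_j)$.

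First suppose $a_1\ne c$, so $a_1\notin N[d]$. If $d\in F(a_1,b_1)$, condition 1 holds. Otherwise $F(a_1,b_1)$ contains no neighbor of $d$ either, since it is a component of a graph from which $d$ was not deleted. The connected set $\{a_1\}\cup F(a_1,b_1)$ then avoids $N[d]$ and lies in $F(d,c)$. This contradicts $a_2\notin F(d,c)$.

Now suppose $a_1=c$. Fix a perfect orientation containing $K$. It contains $c\to d$, and all the $a_j$ lie on a directed path from $c$ to $d$. Going backwards along this path and using the absence of v-structures, we see that each of its nodes after $c$ is a child of $c$.

For $2\le j\le r$, the node $a_j$ is thus adjacent to $c$ but outside $F(d,c)$, so it is adjacent to $d$. Hence $a_1,\dots,a_r$ are parents of $d$ and are pairwise adjacent. Since $a_{j+1}$ is a neighbor of $a_j$ in $F(a_j,b_j)$, it equals $b_j$. This is condition 2. ∎

### B. Proof of Proposition 3

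Rule (R) is sound: $a\to b$ forces $b\to z$, and $z\to i$ would force $i\to a$ and close a cycle. So each arrow of $DP[a\to b]$ is forced by the consistent set $\{a\to b\}$. By Theorem 2, it satisfies condition 1 or is $a\to b$ itself, which also satisfies condition 1.

Conversely, let $d\in F(a,b)$ and $a\in F(d,c)$. If $a$ and $d$ are adjacent, then $d=b$ and $c=a$.

Otherwise take an induced path that starts with $a,b$ and ends with $u,v,d$. Rule (R) derives all its arrows, so we are done if $v=c$. Suppose $v\neq c$. The part of the path from $a$ to $u$ avoids $N[d]$, so $u\in F(d,c)$. Thus there is an induced path $u,u_1,u_2,\dots$ ending with $c,d$.

The node $v$ is outside this path and adjacent to both ends. By $(*)$ it is adjacent to $u_2$. So $v$ and $u_1$ are common neighbors of the nonadjacent nodes $u,u_2$, and (R) derives $u_1\to u_2$ from $u\to v$. Continuing along the path gives $c\to d$. ∎

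### C. Proof of Theorem 5

Let $D$ be any extension of $P$. We claim that $w\to y$ is cut if and only if $D$ has a directed path $x_0\to x_1\to\dots\to x_t=y$, with $t\geq1$, in which $x_0\notin N[w]$ and $x_1,\dots,x_t$ are children of $w$.

A walk as in Definition 4 starts with an arrow and is directed throughout in $D$, since $D$ has no new v-structure. Acyclicity then makes $x_1,\dots,x_t$ children of $w$. Conversely, a shortest directed path of the stated kind has no chord, and so it satisfies Definition 4.

The claim shows that $X\subseteq D$. It also gives the following property:
$$w\to x\in X,\quad x\to y\in D,\quad y\in N(w)\quad\Longrightarrow\quad w\to y\in X.\tag{2}$$

**$D\setminus X$ is a perfect orientation of $H$.** Suppose it contains $a\to y\leftarrow b$, with $a,b$ nonadjacent in $H$. If they are nonadjacent in $P$, both arrows are cut. Otherwise the edge between them is cut, say as $a\to b$, and then $a\to y$ is cut by (2). Both cases are contradictions. In particular, $H$ is chordal.

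**It contains the seeds.** It contains the arrows of $P$ on $H$. Now let $xy$ be an edge of $H$, with $w\to x$ cut and $w\to y$ not cut. If $y\in N(w)$, then (2) excludes $x\to y$. If $y\notin N(w)$, then $y\to x$ would belong to a v-structure and be cut.

**Every perfect orientation $D_H\supseteq K$ gives an extension.** Transform $D\setminus X$ into $D_H$ by covered reversals of the edges on which they differ. Such an edge carries no seed, so its two ends have the same parents through cut arrows. It is therefore also covered when $X$ is added back. Hence $X\cup D_H$ is a DAG equivalent to $D$, and it contains all arrows of $P$. ∎

### D. Proof of Corollary 7

Each of the following steps takes logarithmic space with an oracle for directed reachability:

1. Compute $X$, $H$ and $K$. For fixed $w$, the walks of Definition 4 are paths in a digraph whose vertices are ordered pairs of adjacent nodes.
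2. Compute the forward sets and the transitive closure of $\leadsto$.
3. Order the nodes by their number of predecessors in this transitive closure, breaking ties by label. Orient $H$ by (1).
4. Add $X$ and check directly whether the result is an extension of $P$.

By Theorem 5 and Appendix A, the check succeeds exactly when $P$ is extendable. The conditions of Theorem 2 then give the closure.

Since NL is closed under complement (Immerman, 1988; Szelepcsényi, 1988), a constant number of such steps stays in $\mathrm{NL}\subseteq\mathrm{NC}^2$.

For hardness, a fully directed graph is extendable exactly when it is acyclic. On a complete skeleton, the closure of an acyclic set of arrows is its transitive closure. Acyclicity and reachability in DAGs are both NL-complete. ∎

### E. Reachability along Junction Trees

Take a junction tree with bags $B_t$, allowing repeated bags. We define a digraph $\Gamma$ and call its vertices *states*. Bag $t$ owns

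- an *arrow state* $[t;a\to b]$ for all distinct $a,b\in B_t$;
- a *token* $[s,t;b,i]$ for each neighboring bag $s$ and all $b,i\in B_s\cap B_t$, possibly equal.

The following transitions are present whenever both states exist:

1. $[s;a\to b]\Rightarrow[t;a\to b]$ for neighboring bags $s,t$.
2. $[s;a\to b]\Rightarrow[s,t;b,i]$ if $a\notin B_t$.
3. $[s,t;b,i]\Rightarrow[t,u;b,i]$ if $u\ne s$.
4. $[s,t;b,i]\Rightarrow[t;i\to z]$ if $z\notin B_s$.

By the first kind of transition, all copies of an arrow reach one another.

**Lemma 11.** *A copy of $a\to b$ reaches a copy of $c\to d$ if and only if $c\to d\in DP[a\to b]$.*

*Proof.* Consider a run of tokens from $a\to b$ to $i\to z$. It follows a simple path in the tree, leaving the subtree of $a$ at its first step and entering the subtree of $z$ at its last. These subtrees are therefore disjoint, so $a$ and $z$ are distinct and nonadjacent. Both $b$ and $i$ lie in all bags of the path, so the run is an instance of (R).

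Conversely, take an instance of (R). The subtrees of $a$ and $z$ are disjoint, because bags are cliques. The subtrees of $b$ and $i$ meet both, so they contain the shortest path between them. This path carries the required tokens. ∎

Now mark some states, and add a source with a transition to each marked state.

**Lemma 12.** *Consider a digraph distributed over a forest of $r$ bags of degree at most $\delta$. Suppose that each bag owns at most $p$ states, and that transitions join states of equal or neighboring bags. A link, a cut, a change at one bag, or a query whether the source reaches a state takes time $(p\delta)^{O(1)}\log r$.*

*Proof.* Maintain top trees. The *ports* of a cluster are the source and the states of its boundary bags. Store the reachability relation among the ports, using only the source and the states of the cluster.

Two clusters that are joined share only ports. Their union is therefore summarized by a transitive closure on at most $3p+1$ states. To change a bag, cut its edges and link them again. To answer a query, make the owner of the state a boundary bag of the root cluster. Isolated bags are handled directly. ∎

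**Counting.** Suppose that some states are *watched*. The *type* of a watched state in a cluster is the set of ports that reach it within the cluster. For the watched states outside the boundary bags, store each occurring type with its multiplicity.

After a join, the new type of a state consists of the new ports that reach some member of its old type. To see this, split a path at its last visit to an old port. Watched states of bags that cease to be boundary bags are added individually. A root cluster then determines how many watched states of its tree the source reaches, and we keep the sum over all trees.

If no cluster has more than $q$ types, this multiplies the time in Lemma 12 by $q^{O(1)}$.

### F. Proof of Theorem 8

Take $X$, $H$ and $K$ from Definition 4. Let $K^+\supseteq K$ be the set of arrows on $H$ that satisfy condition 2 of Theorem 2. By Theorems 2 and 5, Proposition 3 and the soundness of (R), the closure of $P$ is
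$$X\ \cup\bigcup_{e\in K^+}DP[e].\tag{3}$$

**A locally determined forest.** Compare pairs of intersecting maximal cliques of $H$ by the size of their intersection, and break ties lexicographically. Let $T$ be the unique maximum spanning forest for this order.

For a node $v$, the bags containing $v$ form a subtree $T_v$. This is the maximum spanning tree on those bags alone, because any other pair of them is worse than every edge of its path in $T$, and that path lies in $T_v$. These bags are the maximal cliques of the subgraph of $H$ induced by $v$ and its neighbors. Hence $T_v$ is computable from that subgraph in time $\Delta^{O(1)}$.

We have $T=\bigcup_vT_v$, and each bag has $O(\Delta^2)$ neighbors.

**Updates and queries.** Store $X$ explicitly and build $\Gamma$ on $T$. For each of the two directions of each edge of $H$, watch its copy in the lexicographically first bag containing the edge. Mark that copy if the arrow belongs to $K^+$. By (3) and Lemma 11, the closure consists of $X$ and the watched states that the source reaches.

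The existence of a bag, its neighbors, its states and its marks are all determined within constant distance in $P$. A batch of $b$ edits therefore changes $b\Delta^{O(1)}$ bags and cut arrows. We find them by recomputing around the edited pairs in the old and new graphs.

We cut all forest edges at the changed bags, replace their data, and then make the new links. Every intermediate cluster is thus a subtree of the old forest or of the new one. Lemma 12 gives the first two time bounds. The structure is built by one batch applied to the empty graph.

**The number of types.** It remains to show that a cluster has $\Delta^{O(1)}$ types. Its bags form a junction tree of the subgraph $H'$ of $H$ induced by their union. This subgraph is chordal and connected. In the rest of the proof, neighborhoods, forward sets and $DP$ refer to $H'$.

Let $B$ be a boundary bag. Its arrow states have their tails in $B$. The first arrow states reached from its tokens also have their tails in $B$. By Lemma 11, the set of states of $B$ that reach $c\to d$ is therefore determined by
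$$A(c,d)=\{a\to b:\ a\in B,\ c\to d\in DP[a\to b]\}.$$

Put $U=\bigcup_{a\in B}N[a]$, so that $|U|=O(\Delta^2)$. There are $O(\Delta^3)$ arrows $c\to d$ with $d\in U$.

For $d\notin U$, apply Proposition 3. The clique $B$ avoids $N[d]$, so it lies inside $F(d,c)$ or is disjoint from it. In the second case $A(c,d)$ is empty. In the first case,
$$A(c,d)=\{a\to b:\ a\in B,\ d\in F(a,b)\},$$
which depends only on the component of $H'-U$ containing $d$. Since $H'$ is connected, there are at most $\Delta|U|$ such components.

Thus $A(c,d)$ takes $O(\Delta^3)$ values. With two boundary bags and the source, a cluster has $O(\Delta^6)$ types. ∎

### G. Proof of Theorem 9

Two DAGs of the class with $\mathrm{pa}(y)=Q$ are connected by covered reversals of edges that avoid $y$. These edges remain covered when the parents of $y$ change. Hence a move is well defined on classes.

**Blocks.** Fix a DAG $D$ of the class. Let $\mathcal S$ be the family of sets $S$ with $z\in S\subseteq\mathrm{fa}(z)$ for some node $z$. This node is unique, and we call it $\mathrm{top}(S)$.

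The *chain* of a node starts at that node and repeatedly passes from $z$ to $\mathrm{top}(\mathrm{pa}(z))$. It stops at a node whose parent set $R$ is not in $\mathcal S$. We call $R$ the *root* of the chain; it may be empty. The *block* $V_R$ is the set of nodes with root $R$. For a nonempty block, put
$$\mathcal B_R=\{R\}\cup\{S\in\mathcal S:\mathrm{top}(S)\in V_R\}.$$

Every member of $R$ is a proper ancestor of every member of $V_R$. Let $H_R$ be the undirected graph on $R\cup V_R$ formed by all edges of $D$ with head in $V_R$ and all pairs in $R$. Since $\mathrm{pa}(z)\subseteq\mathrm{fa}(\mathrm{top}(\mathrm{pa}(z)))$, induction along chains gives:

> $(**)$ For $z\in V_R$, every parent of $z$ lies on its chain or in $R$, and $\mathrm{fa}(z)$ is a clique of $H_R$.

These objects depend only on the class. Indeed, reverse a covered arrow $x\to y$ with $\mathrm{pa}(x)=Z$. The family $\mathcal S$ is unchanged, and tops change only from $y$ to $x$. Before and after the reversal, the chains of both $x$ and $y$ continue through the parent set $Z$. So all roots are unchanged.

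Add to $H_R$ a new node $\star$ adjacent to all of $R$, with known arrows $\star\to r$ for $r\in R$. These arrows force all edges between $R$ and $V_R$ to point into $V_R$.

By $(**)$, every DAG of the class gives a perfect orientation of this graph, with any fixed order on $R$. Conversely, two such orientations are connected by covered reversals inside $V_R$. These are covered in the whole DAG too, since the nodes of $V_R$ have the same parents there. The order on $R$ does not affect the choices in $V_R$.

The blocks can therefore be oriented independently. Theorem 2, applied in the block that has $\{c,d\}$ as a member of $\mathcal B_R$, determines the status of an edge $cd$.

**The forest.** For each nonempty block we maintain a junction tree of $H_R$ whose bags are exactly the members of $\mathcal B_R$. We require that of any two neighboring bags, one contains the other.

There are $O(2^kn)$ bags. They are distinct sets and are kept in a search tree, with a flag for membership in $\mathcal S$. For the empty DAG, the forest is a star with center $\emptyset$. Any initial class is reached from it by $n$ moves.

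For a move $(y,Q,Q')$, put $Y=Q\cup\{y\}$ and $Y'=Q'\cup\{y\}$. The bags $Q$ and $Y$ lie in the same tree. We proceed as follows.

1. For each bag $S\subsetneq Y$ in that tree, replace the first edge of the path from $S$ to $Y$ by the edge $SY$.
2. For each of these bags with $S\subsetneq Q$, replace $SY$ by $SQ$. Then delete all edges between $Y$ and its subsets.
3. Create any missing bags among $Q'$ and the sets $S$ with $y\in S\subseteq Y'$. Join $Y'$ to each of the others.
4. Update the flags, and discard bags outside $\mathcal S$ that have become isolated.

This takes $O(2^k)$ forest operations.

**Correctness of steps 1 and 2.** Choose $D$ with $\mathrm{pa}(y)=Q$, and let $D'$ be the result of the move. For a set $S$ containing $y$, let $W_S$ be the set of nodes whose chain contains a node with parent set $S$. Such a chain runs through proper descendants of $y$ until it reaches that node. Hence $W_S$ is the same in $D$ and $D'$.

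Each replacement moves an edge at $S$ from one superset of $S$ to another, and preserves the junction property.

After step 1, the bags contained in $Y$ form a star. Delete this star temporarily and consider a remaining piece. Neighboring bags in it are nested and are not contained in $Y$, so they share a node outside $Y$. Also, each node outside $Y$ occurs in only one piece. Thus the pieces correspond to the components of $H_R-Y$. Each piece is attached to exactly one bag $S\subseteq Y$, through a superset of $S$. By the junction property, $S$ is the neighborhood of the corresponding component.

We next identify the components adjacent to $y$. Let $z_0$ have parent set $S$, with $y\in S\subseteq Y$. The nodes whose chains contain $z_0$ form a connected set. By $(**)$, this set contains all children of its members within the block, and their parents outside it are exactly the nodes of $S$. It is therefore a component of $H_R-Y$ with neighborhood $S$. Again by $(**)$, every child of $y$ in the block lies in such a component.

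Consequently, step 2 splits off one tree $T_S$ for each $S$ with $y\in S\subseteq Y$. Its bags are $S$ and the members of $\mathcal S$ with top in $W_S$. All other bags of the old tree remain connected to $Q$.

**Correctness of steps 3 and 4.** The only change to $\mathcal S$ is that the sets with $y\in S\subseteq Y$ are replaced by those with $y\in S\subseteq Y'$. Acyclicity excludes any other top for these sets.

If $S$ leaves $\mathcal S$, then $W_S$ becomes the block with root $S$, and $T_S$ is its tree. If $S$ enters $\mathcal S$, then $W_S$ was the block with root $S$, possibly empty, and we write $T_S$ for its tree.

In $D'$, the chains through $y$ are those of $y$ and of the nodes in the sets $W_S$ with $y\in S\subseteq Y'$. They continue through $Q'$, and all other nodes not yet mentioned keep their roots. So step 3 joins exactly the right bags.

The nodes occurring in $T_S$ are those of $S\cup W_S$. The sets $W_S$ involved in step 3 are pairwise disjoint and consist of proper descendants of $y$. The tree of $Q'$ contains only nodes whose chains avoid $y$, together with its root, which consists of proper ancestors of $y$ in $D'$. Hence a node shared by two of the joined trees lies in $Y'$ and in both bags at which those trees are attached. The junction property holds, and all new edges join nested bags.

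**Orientations.** Attach the bag $R\cup\{\star\}$ to each root $R$, and mark the arrows $\star\to r$ in it. Mark each known arrow $a\to b$ in the bag $\{a,b\}$.

Replace every bag by a path of copies, one for each incident forest edge and one for its marks. The new forest has degree at most three, and one original link or cut changes it in $O(1)$ places. We keep the original forest as well, for the path queries of step 1. Each copy owns $O(k^2)$ states of $\Gamma$, so Lemmas 11 and 12 test condition 1 of Theorem 2.

For condition 2, use a second digraph on the same forest. Each bag owns a copy of each of its nodes, and neighboring copies of a node reach one another. A known arrow $a\to b$ gives a transition from $a$ to $b$ in the bag $\{a,b\}$. Marking $c$ temporarily tests for a path of known arrows from $c$ to $d$. Any such path forces $c\to d$, so we need not restrict it to $N[c]\cap N[d]$. Lemma 12 now gives both time bounds.

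For the count, consider the two arrow states and two node states of an edge $cd$ in the bag $\{c,d\}$. Define the type of the edge in a cluster as the reachability relation among these four states and the ports of both digraphs. After a join, the new type is determined by the old type and the stored relations. In a root cluster, it determines whether the edge is oriented. There are $2^{O(k^2)}$ types, so the counting method of Appendix E applies. ∎

### H. Proof of Theorem 10

**Part 1.** Dynamic connectivity needs $\Omega(\log n)$ amortized cell probes per operation, even when the graph is always a disjoint union of paths (Pătraşcu and Demaine, 2006). Represent the edges of such a graph by lines.

To test whether distinct nodes $u,v$ are connected, use two spare nodes $s,t$ and insert $s\to u$ and $v-t$. The result is an extendable forest of degree at most three. Its closure contains $v\to t$ exactly when $u$ and $v$ are connected. Remove the two edges after the query.

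**Part 2.** Take a complete skeleton on $s$, $t$, the $r$ rows of $A$ and its $r$ columns. Direct row $i$ to column $j$ when $A_{ij}=1$. For a query $(u,v)$, direct $s$ to the rows selected by $u$, and the columns selected by $v$ to $t$. All other edges are lines.

The closure contains $s\to t$ exactly when $u^{\top}Av=1$. The $r$ queries need $O(r^2)$ operations, and $\Delta=2r+1$. The stated running time would contradict OMv.

**Part 3.** Keep only the arrows of the last construction, and allow one more arrow $t\to s$. Replace each node by a directed path with one node for each potential incident arrow, placing the incoming ones first. This preserves reachability and gives a graph of degree at most three with $n=O(r^2)$.

The graph is fully directed, so it is extendable exactly when it is acyclic. Inserting $t\to s$ destroys extendability exactly when $u^{\top}Av=1$. Again there are $O(r^2)$ operations, and time $O(n^{1/2-\varepsilon})$ for each would contradict OMv. ∎
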